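# Attaining the Efficiency Bound in Partitioned Functional Regression with Exponentially Many Weakly Dependent Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long records from wearable devices can be analyzed by cutting them into $J$ blocks and combining blockwise fits. For $N$ participants, Manschot and Hector (2022) established asymptotic normality when $J^7/N\to0$, with a variance that is optimal only for their block-level estimating functions. We improve both the growth condition and the variance with a modified estimator. We assume a correctly specified marginal model with an analytic link, a common time grid, bounded covariates, sub-exponential errors, nondegenerate designs and an unknown, nondegenerate correlation that is free of covariates. Every linear contrast of the estimator is then asymptotically normal, and its variance is the efficiency bound of the full mean model. This variance never exceeds the earlier one and can be smaller by an arbitrarily large factor. Under a mixing condition the result holds for $\log J\le cN$, and for every $J$ if the link is the identity and the sample block designs are well conditioned. Without mixing it holds for $J\le N^\gamma$, $\gamma<1/2$. For the logistic link, no estimator has these properties once $\log J\ge5N$.

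*Keywords:* Bias correction, Divide and conquer, Incidental parameters, Semiparametric efficiency, Varying coefficients.

## 1 Introduction

A wearable device keeps recording for as long as it is worn, so the length of a record is unrelated to the number of participants. The accelerometer data of the National Health and Nutrition Examination Survey (NHANES) contain 10080 measurements per person. A regression of such outcomes on covariates with time-varying effects has a number of parameters proportional to the length of the record.

Manschot and Hector (2022) cut the time axis into $J$ blocks and fit a local polynomial model in each by quadratic inference functions (Qu et al., 2000). Building on Hector and Song (2020), they combine the fits by the generalized method of moments (GMM; Hansen, 1982) under continuity constraints. Their Theorem 4 gives asymptotic normality for finitely many coordinates when the seventh power of the parameter dimension is $o(N)$. For blocks of fixed dimension this means $J^7/N\to0$. Their NHANES analysis has $J=168$ and $N=2772$.

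Three difficulties stand in the way of a better theorem. The sample covariance used as a weight is singular once its dimension exceeds $N$. Each block estimator has a bias of order $1/N$, which dominates a pooled standard error of order $(NJ)^{-1/2}$ when $J\gg N$; this is the problem of Neyman and Scott (1948). Finally, reducing each block to a few estimating functions discards information carried by the correlation between blocks.

Earlier work addresses these difficulties separately. Theory for estimating equations allows large clusters with a fixed parameter dimension (Xie and Yang, 2003), or a dimension that is a small power of $N$ (Wang, 2011; Chang et al., 2015). Belloni et al. (2018) reach much higher dimensions under sparsity. Cheng et al. (2016) obtain efficient estimators of the scalar coefficients in semivarying coefficient models on a fixed time interval. Guerre and Wang (2026) aggregate a growing number of independent estimators with estimated weights.

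The closest work on bias comes from panel data. Bonhomme et al. (2026), following Robins et al. (2008), remove bias to any fixed order by estimating the terms of an expansion from independent observations. Beyhum et al. (2026) obtain exponentially small bias for average effects in nonlinear panel models. We use the same principle as Bonhomme et al., but the order grows with $J$, the blocks are dependent, and their covariance has to be learned.

We make three contributions, for the model of Section 2 and under the regularity conditions of Section 4.1.

1. We construct an estimator that attains, for every linear contrast, the efficiency bound of the full mean model. The bound can be arbitrarily smaller than the variance of Manschot and Hector.
2. Under a mixing condition we replace $J^7/N\to0$ by $\log J\le cN$. For the identity link with well-conditioned sample designs we remove the growth condition altogether. Without mixing we allow $J\le N^\gamma$ for any $\gamma<1/2$.
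3. We show that the order $\log J\asymp N$ cannot be improved for the logistic link.

The main device is a short recursion that turns each block of a nonlinear model into a block of a linear model, up to an exponentially small bias. Our theorems concern this new estimator, not the original one. The regularity conditions of Manschot and Hector are not printed in their preprint, so we state our own in full.

Section 2 gives the model and a running example. Section 3 constructs the estimator, Section 4 states the theory, and Section 5 covers implementation. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Problem Setup

We observe $N=2n$ independent and identically distributed participants on a common grid of $M$ times. Let $\mathcal X_i$ denote the whole covariate history of participant $i$. The mean model is
$$E\{Y_i(t)\mid\mathcal X_i\}=h\{X_i(t)^\top\beta(t)+Z_i(t)^\top\eta\},$$
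with $h$ known. The grid is cut into $J$ consecutive blocks. As in the theorem we improve, $\beta$ lies on each block in the span of a fixed number of basis functions.

Let $\theta_j\in\mathbb R^d$ collect $\eta$ and the basis coefficients of block $j$, with true value $\theta_{j0}$. Let $W_{ij}$ be the corresponding design matrix. The outcomes $Y_{ij}$ of block $j$ satisfy
$$E(Y_{ij}\mid\mathcal X_i)=h(W_{ij}\theta_{j0}),$$
where scalar functions act on vectors entrywise. The equality of $\eta$ across blocks and any continuity constraints on $\beta$ are linear. We therefore write
$$(\theta_1^\top,\dots,\theta_J^\top)^\top=R\theta_*$$
for a known matrix $R$ of full column rank and a free parameter $\theta_*$ with true value $\theta_{*0}$.

For a known positive variance function $\nu$ of the linear predictor, define
$$A_{ij}=\operatorname{diag}\nu(W_{ij}\theta_{j0}),\qquad \varepsilon_{ij}=A_{ij}^{-1/2}\{Y_{ij}-h(W_{ij}\theta_{j0})\},\qquad D_{ij}=A_{ij}^{-1/2}\operatorname{diag}\{h'(W_{ij}\theta_{j0})\}W_{ij}.$$
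Stack the $\varepsilon_{ij}$ into $\varepsilon_i\in\mathbb R^M$, and let $A_i$ and $D_i$ be the block diagonal matrices formed from the $A_{ij}$ and $D_{ij}$. We assume
$$\operatorname{Cov}(\varepsilon_i\mid\mathcal X_i)=\Lambda$$
for an unknown nonrandom $M\times M$ matrix $\Lambda$, which need not be stationary. The choice $\nu\equiv1$ gives the covariate-free covariance posited by Manschot and Hector. Our target variance is
$$\Sigma=(R^\top KR)^{-1},\qquad K=E(D_i^\top\Lambda^{-1}D_i).\tag{1}$$
For each fixed $J$, this is the efficiency bound of Chamberlain (1987) for the model defined by the conditional mean.

*Autoregressive Example.* Let $Y_i(t)=\eta Z_i(t)+\varepsilon_i(t)$, where the $Z_i(t)$ are independent random signs, independent of the errors. Each block has $m$ times. The errors are Gaussian with $\operatorname{Cov}(\varepsilon_{ij},\varepsilon_{il})=\varrho^{|j-l|}I_m$ and $0\le\varrho<1$. We use this example in Section 4.3 to compare variances.

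## 3 Distributed and Combined Estimation

We use cross-fitting (Chernozhukov et al., 2018). Split the participants into a pilot fold $\mathcal P$ and a main fold $\mathcal I$, each of size $n$. Write $\langle\cdot\rangle$ for an average over $i\in\mathcal I$.

### 3.1 Pilot Estimation

Let $L$ be a known bound on the norms $\|\theta_{j0}\|$, and let $H'=h$. In each block, let $\tilde\theta_j$ minimize
$$n^{-1}\sum_{i\in\mathcal P}\{\mathbf 1^\top H(W_{ij}\theta)-Y_{ij}^\top W_{ij}\theta\}\tag{2}$$
over $\|\theta\|\le L$. This is a convex fit under working independence. We write $\tilde A$, $\tilde D$ and $\tilde\varepsilon$ for $A$, $D$ and $\varepsilon$ with each $\theta_{j0}$ replaced by $\tilde\theta_j$. Put
$$\hat\Lambda=n^{-1}\sum_{i\in\mathcal P}\tilde\varepsilon_i\tilde\varepsilon_i^\top .$$

### 3.2 Working Responses

Fix a block $j$ and let $\delta_j=\theta_{j0}-\tilde\theta_j$. For a row $w^\top$ of $W_{ij}$, the error made by linearizing the mean at the pilot is $f(\delta_j)$, where
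$$f(z)=h(w^\top\tilde\theta_j+w^\top z)-h(w^\top\tilde\theta_j)-h'(w^\top\tilde\theta_j)\,w^\top z.\tag{3}$$
These errors are small, but they can have the same sign in every block. We estimate them almost without bias.

Let $k=\lceil\log(NJ)\rceil$ and $s=\lfloor n/(6k)\rfloor$. Take $6k$ disjoint cells of $s$ participants from $\mathcal I$. Retain the $3k$ cells in which the smallest eigenvalue of $s^{-1}\sum_iW_{ij}^\top W_{ij}$ is largest, breaking ties by index. Form disjoint groups $I_1,\dots,I_k$, giving $\lceil k/g^2\rceil$ retained cells to $I_g$. This is possible because $\sum_{g\le k}\lceil k/g^2\rceil\le3k$. When $s\ge1$, the group sizes satisfy
$$n_g\ge\max\{s,\ n/(12g^2)\}.\tag{4}$$
Define
$$\zeta_g=\frac1{n_g}\sum_{i\in I_g}W_{ij}^\top\{Y_{ij}-h(W_{ij}\tilde\theta_j)\},\qquad \Gamma_g(z)=\frac1{n_g}\sum_{i\in I_g}W_{ij}^\top\operatorname{diag}\Big\{\int_0^1h'(W_{ij}\tilde\theta_j+xW_{ij}z)\,dx\Big\}W_{ij}.$$
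Given the pilot fold and the covariates, the $\zeta_g$ are independent with means $\Gamma_g(\delta_j)\delta_j$.

For a power series $F$ in $z\in\mathbb R^d$ and a vector $u\in\mathbb R^d$, let
$$\{T_g(u)F\}(z)=\Big\{\int_0^1\nabla F(xz)\,dx\Big\}^\top\Gamma_g(z)^{-1}u.$$
Our estimator of $f(\delta_j)$ is given by the recursion
$$f_0=f,\qquad f_g=T_g(\zeta_g)f_{g-1},\qquad \check f=\sum_{g=0}^kf_g(0).\tag{5}$$
This is a version of Horner's rule. Each step divides the series by the mean of one group's score and multiplies it by the observed score. The first two terms of $\check f$ vanish. The next is $\tfrac12h''(w^\top\tilde\theta_j)(w^\top\hat\delta_1)(w^\top\hat\delta_2)$, with $\hat\delta_g=\Gamma_g(0)^{-1}\zeta_g$.

Let $\check f_{ij}$ collect these estimates over the rows of $W_{ij}$. For the identity link $f\equiv0$, so we set $\check f_{ij}=0$ and form no groups. The working responses are
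$$Y^*_{ij}=\tilde D_{ij}\tilde\theta_j+\tilde A_{ij}^{-1/2}\{Y_{ij}-h(W_{ij}\tilde\theta_j)-\check f_{ij}\},\qquad i\in\mathcal I.\tag{6}$$

### 3.3 Combination Step

We combine the blocks by one weighted least squares fit, using one of two weights. The *full weight* is $\tilde\Pi=\hat\Lambda^{-1}$.

The second weight uses covariance tapering (Furrer and Bengtsson, 2007; Bickel and Levina, 2008). Let $b=\lceil N^{1/10}\rceil$, and let $\mathcal T$ multiply the $(j,l)$ block of a matrix by $(1-|j-l|/b)_+$. The *tapered weight* is
$$\tilde\Pi=\tilde\Lambda^{-1}+b^{-1}I,\qquad \tilde\Lambda=\mathcal T\hat\Lambda+b^{-1}I.\tag{7}$$
The triangular kernel is positive semidefinite, so $\mathcal T$ preserves positive semidefiniteness by the Schur product theorem. Hence the eigenvalues of the tapered weight lie in $[b^{-1},2b]$ for every $J$.

With either weight, stack the $Y^*_{ij}$ into $Y_i^*$ and set
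$$\tilde K=\langle\tilde D_i^\top\tilde\Pi\tilde D_i\rangle,\qquad \check\Sigma^{(1)}=(R^\top\tilde KR)^{-1},\qquad \check\theta^{(1)}=\check\Sigma^{(1)}R^\top\langle\tilde D_i^\top\tilde\Pi Y_i^*\rangle.\tag{8}$$
Exchange the folds to obtain $\check\theta^{(2)}$ and $\check\Sigma^{(2)}$. The final estimators $\check\theta$ and $\check\Sigma$ are the averages over the two folds. They may be defined arbitrarily when a required inverse does not exist. We use no smoothing penalty.

## 4 Asymptotic Theory

### 4.1 Conditions

The number of blocks, the matrix $R$ and the distribution of the data may all change with $N$. The dimension $d$, the functions $h$ and $\nu$, and the constant $L\ge1$ are fixed. Norms are Euclidean or operator norms.

**(C1)** The function $h$ is real analytic on $\mathbb R$ with $h'>0$, and $\nu$ is positive and continuously differentiable. Each block has at most $L$ times. Almost surely, $\|W_{ij}\|\le L$, $\|\theta_{j0}\|\le L$ and $E\{\exp(\|\varepsilon_{ij}\|/L)\mid\mathcal X_i\}\le2$.

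**(C2)** $\lambda_{\min}(\Lambda)\ge1/L$, and $\lambda_{\min}(EW_{ij}^\top W_{ij})\ge1/L$ for all $j$.

**(C3)** There is a nonincreasing sequence $\rho(\tau)$ with $\sum_{\tau\ge1}\rho(\tau)^{1/2}\le L$ such that the following holds almost surely. Given $\mathcal X_i$, any square integrable function of $Y_{ij}$ and any square integrable function of $(Y_{i1},\dots,Y_{i,j-\tau})$ have absolute correlation at most $\rho(\tau)$.

**(C4)** With probability tending to one, $\min_j\lambda_{\min}\langle W_{ij}^\top W_{ij}\rangle\ge1/(2L)$.

Condition (C1) covers the identity, log, logit and probit links. Condition (C3) is conditional on the covariates, so these may be constant in time or arbitrarily dependent. It holds in the Autoregressive Example with $\rho(\tau)=\varrho^\tau$, because the maximal correlation of Gaussian vectors is their largest canonical correlation (Kolmogorov and Rozanov, 1960).

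Condition (C4) follows from (C1) and (C2), whatever the value of $J$, if $W_{ij}$ does not depend on $j$. This happens with baseline covariates and equal blocks whose basis functions are written in local time.

We consider three cases.

- **Case (a).** The link is the identity, (C3) and (C4) hold, and the tapered weight is used. The number $J$ is arbitrary.
- **Case (b).** Condition (C3) holds, the tapered weight is used, and $\log J\le c_0N$. Here $c_0>0$ is a constant depending only on $L,d,h,\nu$.
- **Case (c).** The full weight is used, and $J\le N^\gamma$ for a fixed $\gamma<1/2$. No mixing condition is imposed.

### 4.2 Theory for Diverging $J$

**Theorem 1 (Consistency).** *In the model of Section 2, assume (C1), (C2) and one of Cases (a)–(c). Then $\|R(\check\theta-\theta_{*0})\|=O_p\{(J/N)^{1/2}\}$.*

**Theorem 2 (Asymptotic normality).** *In the model of Section 2, assume (C1), (C2) and one of Cases (a)–(c). For every sequence of nonrandom vectors $a=a_N\ne0$,*
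$$\frac{\sqrt N\,a^\top(\check\theta-\theta_{*0})}{(a^\top\Sigma a)^{1/2}}\overset d\to\mathcal N(0,1),\qquad \frac{a^\top\check\Sigma a}{a^\top\Sigma a}\overset p\to1.$$
*More generally, let $\mathcal H_N$ be nonrandom matrices of full row rank with a fixed number of rows. Then*
$$\sqrt N(\mathcal H_N\Sigma\mathcal H_N^\top)^{-1/2}\mathcal H_N(\check\theta-\theta_{*0})\overset d\to\mathcal N(0,I).$$

The contrast need not be sparse, and it is normalized by its own standard error. This matters for $\eta$. Under (C3) the eigenvalues of $K$ are bounded away from zero, and $R\theta_*$ contains $J$ copies of $\eta$. The variance $a^\top\Sigma a$ of a coordinate of $\eta$ is therefore $O(1/J)$, and Theorem 2 gives valid intervals of length $O_p\{(NJ)^{-1/2}\}$.

The proof in Cases (a) and (b) does not need $\tilde\Pi$ to be consistent in operator norm. It only needs $\tilde\Pi$ to act correctly, in mean square, on vectors independent of the pilot fold. That property involves no condition on $J$.

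### 4.3 Optimality

Let $\mathsf S$ and $\mathsf V$ be the population sensitivity and covariance of the stacked first-order conditions of Manschot and Hector, with $\mathsf V$ nonsingular and $\mathsf S$ of full column rank. Their asymptotic variance is $\Sigma_{\rm MH}=(\mathsf S^\top\mathsf V^{-1}\mathsf S)^{-1}$.

**Theorem 3 (Variance comparison).** *In the model of Section 2, under (C1) and (C2), $\Sigma\preceq\Sigma_{\rm MH}$ for every $J$ and every choice of working correlation basis. In the Autoregressive Example, with the correct within-block working correlation $I_m$ and $J\ge2$,*
$$\frac{\Sigma_{\rm MH}}{\Sigma}=\frac{1+\varrho^2-2\varrho^2/J}{1-\varrho^2}.$$

*Autoregressive Example continued.* For large $J$ the ratio is about $4.6$ when $\varrho=0.8$, and it diverges as $\varrho\to1$. This holds for every block length $m$. The errors are correlated across blocks but the block scores are not, so no reweighting of those scores can recover the loss.

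For the growth condition, consider independent outcomes $Y_{ij}\sim\operatorname{Bernoulli}\{h(\beta_j)\}$ with $h$ logistic and one time per block. The parameters are unconstrained apart from $h(\beta_j)\in[1/6,1/3]$. This model satisfies (C1)–(C4) with $\nu=h'$ and $L=4$. For the time average $\bar\beta=J^{-1}\sum_j\beta_j$, the efficient standard error is at most $\{8/(NJ)\}^{1/2}$.

**Theorem 4 (Limit on the number of blocks).** *In this model, if $\log J\ge5N$, then*
$$\liminf_{N\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta_1,\dots,\beta_J}P\big(|\hat\beta-\bar\beta|\ge11^{-N}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

Here $J^{-1/2}\le e^{-2.5N}=o(11^{-N})$, so no estimator can satisfy the conclusion of Theorem 2. Case (b) is thus optimal up to the value of $c_0$, and Case (a) does not extend to the logistic link. The proof uses priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011).

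## 5 Implementation

The steps (2), (5) and (6) use one block at a time and can run in parallel. The recursion (5) needs only Taylor coefficients of degree at most $k$ in $d$ variables. Given the derivatives of $h$, its cost per outcome is polynomial in $\log(NJ)$, with a degree depending on $d$. The combination step receives the working responses and designs rather than compressed block scores. It solves one weighted least squares problem per fold, and $\tilde\Lambda$ in (7) is banded.

Values and time averages of $\beta$, and coordinates of $\eta$, all have the form $a^\top\theta_*$. By Theorem 2, the interval
$$a^\top\check\theta\pm z_{1-\alpha/2}(a^\top\check\Sigma a/N)^{1/2}$$
has asymptotic coverage $1-\alpha$.

## 6 Discussion

Under weak dependence, the length of the record does not limit how well the weights can be learned. What limits efficient inference is the nonlinearity of the link, and only when the record is exponentially long in $N$.

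Several restrictions remain. We need a common grid, an exact basis expansion and a correlation that is free of covariates. A participant-level random effect generally violates (C3) and is covered only by Case (c), whose exponent we do not claim to be optimal. Theorem 4 concerns a time average and does not exclude a wider range for a particular contrast such as $\eta$. The choices of $b$, $k$ and the groups were made to simplify the proofs, and we have not studied finite sample performance.

## Appendix: Proofs

The constants $c,C>0$ depend only on $L,d,h,\nu$, and $N$ is taken large. We analyze the first fold; the second is symmetric. Let $\mathcal G$ be generated by the pilot data and the covariates of the main fold. Put
$$\xi_j=\|\delta_j\|,\qquad U_i=\tilde A_i^{-1/2}A_i^{1/2},\qquad \|x\|_\Lambda^2=x^\top\Lambda x.$$
Let $\kappa=1$ in Cases (a) and (b), and $\kappa=J$ in Case (c).

All true and pilot linear predictors lie in $[-L^2,L^2]$. Hence $\xi_j\le2L$ and
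$$\|D_i\|+\|\tilde D_i\|\le C,\qquad \|\tilde D_{ij}-D_{ij}\|+\|U_{ij}-I\|\le C\xi_j,\qquad D_{ij}^\top D_{ij},\ \tilde D_{ij}^\top\tilde D_{ij}\succeq cW_{ij}^\top W_{ij}.\tag{9}$$

### A.1 Three Lemmas

**Lemma 1.** *For all $j$ and $x>0$, $P(\xi_j>x)\le Ce^{-cnx^2}$. Consequently $E\xi_j^4\le C/n^2$. Every entry of $\hat\Lambda$ satisfies $E(\hat\Lambda_{tt'}-\Lambda_{tt'})^2\le C/n$.*

*Proof.* By Hoeffding's inequality, the pilot average of $W_{ij}^\top W_{ij}$ has smallest eigenvalue at least $1/(2L)$ with probability at least $1-Ce^{-cn}$. On that event (2) is $c$-strongly convex on $\|\theta\|\le L$. Comparing its values at $\tilde\theta_j$ and $\theta_{j0}$ gives
$$\xi_j\le C\Big\|n^{-1}\sum_{i\in\mathcal P}W_{ij}^\top A_{ij}^{1/2}\varepsilon_{ij}\Big\|.$$
Bernstein's inequality gives the tail bound for $x\le2L$, and the bound is trivial for larger $x$.

If times $t$ and $t'$ lie in blocks $j$ and $l$, then
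$$|\tilde\varepsilon_{it}\tilde\varepsilon_{it'}-\varepsilon_{it}\varepsilon_{it'}|\le C(\xi_j+\xi_l)(1+|\varepsilon_{it}|)(1+|\varepsilon_{it'}|).$$
By the Cauchy–Schwarz inequality, the pilot average of the right side has second moment at most $C/n$. The pilot average of $\varepsilon_{it}\varepsilon_{it'}$ has mean $\Lambda_{tt'}$ and variance at most $C/n$. ∎

Part (i) of the next lemma is the tensorization of maximal correlation (Witsenhausen, 1975).

**Lemma 2.** *(i) Let $\Psi_j$ be square integrable, depend only on $\mathcal G$ and $(Y_{ij})_{i\in\mathcal I}$, and satisfy $E(\Psi_j\mid\mathcal G)=0$. Then*
$$E\Big\{\Big(\sum_j\Psi_j\Big)^2\Bigm|\mathcal G\Big\}\le C\kappa\sum_jE(\Psi_j^2\mid\mathcal G).$$
*In particular $\|\Lambda\|\le C\kappa$.*

*(ii) Under (C3), $\|\Lambda-\mathcal T\Lambda\|\le C/b$, and $E\{(x^\top\varepsilon_i)^4\mid\mathcal X_i\}\le C\|x\|^4$ for all $x\in\mathbb R^M$.*

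*Proof.* (i) For $\kappa=J$ this is the Cauchy–Schwarz inequality. Under (C3), condition on $\mathcal G$ and reveal the participants of $\mathcal I$ one at a time. This writes $\Psi_j=\sum_i\Psi_{ij}$ as a sum of martingale differences. Given the earlier participants, $\Psi_{ij}$ is a centered function of $Y_{ij}$ alone. Hence
$$|E\Psi_{ij}\Psi_{il}|\le\rho(|j-l|)\,(E\Psi_{ij}^2+E\Psi_{il}^2)/2,$$
with $\rho(0)=1$. Terms with different $i$ are orthogonal, and $\rho$ is summable. Summing proves the inequality. Taking $\Psi_j=x_j^\top\varepsilon_{ij}$ bounds $\|\Lambda\|$.

(ii) The $(j,l)$ block of $\Lambda$ has norm at most $C\rho(|j-l|)$. Monotonicity gives $\tau\rho(\tau)^{1/2}\le L$, so
$$\|\Lambda-\mathcal T\Lambda\|\le C\sum_{\tau\ge1}\tau\rho(\tau)/b\le C/b.$$

For the fourth moment, condition on $\mathcal X_i$. Let $\mathcal F_l=\sigma(Y_{i1},\dots,Y_{il})$, which is trivial for $l\le0$. On functions $F$ of $Y_{ij}$, the map $F\mapsto E(F\mid\mathcal F_{j-\tau})-EF$ has norm at most $\rho(\tau)$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz–Thorin theorem, its norm in $L^4$ is at most $\{2\rho(\tau)\}^{1/2}$. Therefore
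$$\Delta_{j\tau}=E(x_j^\top\varepsilon_{ij}\mid\mathcal F_{j-\tau})-E(x_j^\top\varepsilon_{ij}\mid\mathcal F_{j-\tau-1})$$
has $L^4$ norm at most $C\rho(\tau)^{1/2}\|x_j\|$. For fixed $\tau$ these are martingale differences in $j$. The inequalities of Burkholder and Minkowski give
$$\Big\|\sum_j\Delta_{j\tau}\Big\|_{L^4}\le C\Big(\sum_j\|\Delta_{j\tau}\|_{L^4}^2\Big)^{1/2}\le C\rho(\tau)^{1/2}\|x\|.$$
Since $x^\top\varepsilon_i=\sum_{\tau\ge0}\sum_j\Delta_{j\tau}$, summing over $\tau$ finishes the proof. ∎

Call a cell *good* for block $j$ if its average of $W_{ij}^\top W_{ij}$ has smallest eigenvalue at least $1/(2L)$.

**Lemma 3.** *There are positive constants $\xi_*$ and $s_*$ with the following property. Suppose that $\xi_j\le\xi_*$, $s\ge s_*$, and all retained cells of block $j$ are good. Then, for every $f$ of the form (3), $\check f-f(\delta_j)=r'+r''$. Both terms depend only on $\mathcal G$ and the outcomes of block $j$, and*
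$$E(r'\mid\mathcal G)=0,\qquad E(r'^2\mid\mathcal G)\le\frac Cn\Big(\xi_j^2+\frac1n\Big),\qquad E(r''^2\mid\mathcal G)\le\frac C{(NJ)^2}.$$

*Proof.* We condition on $\mathcal G$ and drop the index $j$. For a power series $F=\sum_\alpha F_\alpha z^\alpha$, put $\|F\|_r=\sum_\alpha|F_\alpha|r^{|\alpha|}$. This norm is submultiplicative, and it bounds both $|F(z)|$ and $|F(z)-F(0)|$ for $\|z\|\le r$.

Analyticity gives $|h^{(l)}|/l!\le C^{l+1}$ on $[-L^2,L^2]$. For small $r$, it follows that $\|f\|_r\le C$ and that the entries of $\Gamma_g(z)-\Gamma_g(0)$ have norm at most $Cr$. Since $I_g$ is a union of good cells, $\Gamma_g(0)\succeq cI$. Fix a constant $r$ so small that the Neumann series for $\Gamma_g(z)^{-1}$ converges, with entries of norm at most $C$.

The $l$th coordinate of $\int_0^1\nabla F(xz)\,dx$ is the series
$$\sum_{\alpha:\,\alpha_l\ge1}\frac{\alpha_l}{|\alpha|}F_\alpha z^{\alpha}/z_l.$$
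The norms of these $d$ series sum to at most $\|F\|_r/r$. Hence, for a constant $C_1$,
$$\|T_g(u)F\|_r\le C_1\|u\|\,\|F\|_r.\tag{10}$$
We have $\|E\zeta_g\|\le C\xi$ and $E\|\zeta_g-E\zeta_g\|^2\le C/n_g$. By (4) we can choose $\xi_*\le r$ and $s_*$ so that $C_1^2E\|\zeta_g\|^2\le e^{-2}$ for all $g$. Independence of the groups and (10) then give
$$E\|f_g\|_r^2\le C(\xi^2+n^{-1})e^{-2(g-1)},\qquad g\ge1.\tag{11}$$

Since $E\zeta_g=\Gamma_g(\delta)\delta$, every $F$ of finite norm satisfies
$$\{T_g(E\zeta_g)F\}(\delta)=\int_0^1\nabla F(x\delta)^\top\delta\,dx=F(\delta)-F(0).$$
Define $S_g=\sum_{l<g}f_l(0)+f_g(\delta)$, so that $S_0=f(\delta)$. The last identity and the linearity of $T_g(u)$ in $u$ give
$$S_g-S_{g-1}=\{T_g(\zeta_g-E\zeta_g)f_{g-1}\}(\delta).$$
The series $f_{g-1}$ is independent of $\zeta_g$, so $(S_g)$ is a martingale.

Because $\nabla f(0)=0$, we have $\|\int_0^1\nabla f(x\delta)dx\|\le C\xi$. The first increment therefore has variance at most $C\xi^2/n$. By (4), (10) and (11), increment $g\ge2$ has variance at most
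$$Cg^2e^{-2(g-2)}(\xi^2+n^{-1})/n.$$
These bounds are summable in $g$, so $r'=S_k-S_0$ has the stated properties.

Finally, $\check f-f(\delta)-r'=f_k(0)-f_k(\delta)=:r''$. By (11), $Er''^2\le Ce^{-2k}\le C(NJ)^{-2}$. ∎

### A.2 The Linear Expansion

For a vector $a$, put
$$\sigma^2=a^\top\Sigma a,\qquad v=R\Sigma a,\qquad \omega_i=\Lambda^{-1}D_iv.$$
Then $E\|\omega_i\|_\Lambda^2=v^\top Kv=\sigma^2$. By (9), (C2) and Lemma 2, $K\succeq(c/\kappa)I$. Hence
$$\|R\Sigma R^\top\|\le C\kappa,\qquad \|v\|^2\le C\kappa\sigma^2,\qquad \|\omega_i\|^2\le C\kappa\sigma^2,\qquad E\|\omega_i\|^2\le L\sigma^2.\tag{12}$$

**Proposition 1.** *Under the assumptions of Theorem 2, there are events $\mathcal E$ with $P(\mathcal E)\to1$ and numbers $e_N\to0$, neither depending on $a$, such that*
$$E\Big[1_{\mathcal E}\Big\{a^\top(\check\theta-\theta_{*0})-\frac1N\sum_{i=1}^N\omega_i^\top\varepsilon_i\Big\}^2\Big]\le\frac{e_N\sigma^2}N,\qquad E\big[1_{\mathcal E}\,|a^\top\check\Sigma a-\sigma^2|\big]\le e_N\sigma^2.$$

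*Proof.* It suffices to prove the analogous bounds for one fold, on a $\mathcal G$-measurable event. We then intersect the events of the two folds and average.

*Step 1: the event.* In Case (a), let $\mathcal E$ be the event in (C4). In Cases (b) and (c), require also that the hypotheses of Lemma 3 hold in every block.

If $\log J\le c_0N$, then $s\ge1/(48c_0)$ for large $N$. By Chebyshev's inequality, a given cell fails to be good with probability at most $C/s$. The cells are independent, so fewer than $3k$ of them are good with probability at most $2^{6k}(C/s)^{3k}$. For small $c_0$ this is at most $e^{-2k}$, and $s\ge s_*$. Lemma 1, Hoeffding's inequality and a union bound give
$$P(\mathcal E^c)\le Je^{-2k}+CJe^{-cn},$$
which tends to zero if $c_0$ is small enough. The same argument covers Case (c), where $\log J=o(N)$. In that case Step 4 will shrink $\mathcal E$ further.

*Step 2: reduction to the weights.* Let $\tilde v=R\check\Sigma^{(1)}a$ and $\tilde\omega_i=\tilde\Pi\tilde D_i\tilde v$. Both are $\mathcal G$-measurable. Equations (3) and (6) give the exact identity
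$$Y_i^*=\tilde D_iR\theta_{*0}+U_i\varepsilon_i-\tilde A_i^{-1/2}(r_i'+r_i''),$$
where $r_i'$ and $r_i''$ collect the terms of Lemma 3. They vanish in Case (a). By (8), the error $B=a^\top(\check\theta^{(1)}-\theta_{*0})-\langle\omega_i^\top\varepsilon_i\rangle$ equals
$$\langle(U_i\tilde\omega_i-\omega_i)^\top\varepsilon_i\rangle-\sum_j\langle\tilde\omega_{ij}^\top\tilde A_{ij}^{-1/2}r'_{ij}\rangle-\sum_j\langle\tilde\omega_{ij}^\top\tilde A_{ij}^{-1/2}r''_{ij}\rangle.$$
Write $Q_j^2=\langle\|\tilde\omega_{ij}\|^2\rangle$. We bound the second moments of the three terms given $\mathcal G$, on $\mathcal E$.

The first term has second moment $n^{-1}\langle\|U_i\tilde\omega_i-\omega_i\|_\Lambda^2\rangle$. By (9) and Lemma 2,
$$\langle\|(U_i-I)\tilde\omega_i\|_\Lambda^2\rangle\le C\kappa\sum_jQ_j^2\xi_j^2.$$
In the second term, summand $j$ is centered and depends only on $\mathcal G$ and block $j$. By the Cauchy–Schwarz inequality and Lemma 3, its second moment is at most $CQ_j^2(\xi_j^2+n^{-1})/n$. Lemma 2(i) then bounds the sum. By Minkowski's inequality, the third term has second moment at most
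$$C\Big(\sum_jQ_j\Big)^2\big/(NJ)^2\le C\sum_jQ_j^2/N^2.$$
Altogether, on $\mathcal E$,
$$nE(B^2\mid\mathcal G)\le C\langle\|\tilde\omega_i-\omega_i\|_\Lambda^2\rangle+C\kappa\sum_jQ_j^2(\xi_j^2+n^{-1}).\tag{13}$$

*Step 3: the tapered weight.* We use a perturbation identity. For positive definite $K_1,K_2$, let $v_l=R(R^\top K_lR)^{-1}a$ and $\sigma_l^2=a^\top(R^\top K_lR)^{-1}a$. Since $R^\top K_lv_l=a$ for both $l$,
$$(v_2-v_1)^\top K_2(v_2-v_1)=(v_2-v_1)^\top(K_1-K_2)v_1.$$
This gives the first relation below, and the second follows in the same way:
$$\|v_2-v_1\|\le\frac{\|(K_2-K_1)v_1\|}{\lambda_{\min}(K_2)},\qquad \sigma_2^2-\sigma_1^2=v_2^\top(K_1-K_2)v_1.\tag{14}$$

Define the nonrandom matrices
$$\Lambda_b=\mathcal T\Lambda+b^{-1}I,\qquad \Pi_b=\Lambda_b^{-1}+b^{-1}I,\qquad K_b=E(D_i^\top\Pi_bD_i).$$
Let $v_b$ and $\sigma_b^2$ correspond to $K_b$, and put $p_i=\Pi_bD_iv_b$. By Lemma 2 and (C2), the eigenvalues of $\Lambda_b$, $\Pi_b$ and $K_b$ lie in $[c,C]$, and $\|\Pi_b-\Lambda^{-1}\|\le C/b$. Thus (12) and (14) give
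$$\|v_b\|\le C\sigma,\qquad \|p_i-\omega_i\|\le C\sigma/b,\qquad |\sigma_b^2-\sigma^2|\le C\sigma^2/b.\tag{15}$$

Write $[X]=(E1_{\mathcal E}\|X\|^2)^{1/2}$. Each row and column of $\tilde\Lambda-\Lambda_b$ has at most $2Lb$ nonzero entries. Lemma 1 and the Cauchy–Schwarz inequality therefore give, for any block vector $x$ independent of the pilot fold,
$$E\|(\tilde\Lambda-\Lambda_b)x\|^2\le Cb^2n^{-1}E\|x\|^2,\qquad E\sum_j\xi_j^2\|x_j\|^2\le Cn^{-1}E\|x\|^2.\tag{16}$$
Neither bound involves $J$. For $i\in\mathcal I$, the resolvent identity gives
$$\tilde\Pi\tilde D_iv_b-p_i=\tilde\Pi(\tilde D_i-D_i)v_b-\tilde\Lambda^{-1}(\tilde\Lambda-\Lambda_b)\Lambda_b^{-1}D_iv_b.$$
Both $\|\tilde\Pi\|$ and $\|\tilde\Lambda^{-1}\|$ are at most $2b$. By (9) and (16),
$$[\tilde\Pi\tilde D_iv_b-p_i]\le Cb^2n^{-1/2}\sigma.\tag{17}$$
Next,
$$(\tilde K-K_b)v_b=\langle\tilde D_i^\top(\tilde\Pi\tilde D_iv_b-p_i)\rangle+\langle(\tilde D_i-D_i)^\top p_i\rangle+\langle D_i^\top p_i-ED_i^\top p_i\rangle.$$
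The first term is controlled by (17), and the second by (9) and (16). The third is an average of independent centered vectors of norm at most $C\sigma$. Hence
$$[(\tilde K-K_b)v_b]\le Cb^2n^{-1/2}\sigma.\tag{18}$$

On $\mathcal E$ we have $\tilde K\succeq b^{-1}\langle\tilde D_i^\top\tilde D_i\rangle\succeq(c/b)I$. So (14) and (18) give $[\tilde v-v_b]\le Cb^3n^{-1/2}\sigma$. Combining this with (15) and (17),
$$[\tilde\omega_i-\omega_i]\le C(b^4n^{-1/2}+b^{-1})\sigma\le CN^{-1/10}\sigma.$$
Since $\xi_j\le2L$,
$$\sum_j\xi_j^2\|\tilde\omega_{ij}\|^2\le C\|\tilde\omega_i-\omega_i\|^2+2\sum_j\xi_j^2\|\omega_{ij}\|^2.$$
The last sum has expectation at most $C\sigma^2/n$ by (16). The right side of (13), multiplied by $1_{\mathcal E}$, thus has expectation at most $CN^{-1/5}\sigma^2$.

For the variance estimator, (14), (15) and (18) give
$$E\,1_{\mathcal E}|a^\top\check\Sigma^{(1)}a-\sigma^2|\le[\tilde v]\,[(\tilde K-K_b)v_b]+C\sigma^2/b\le CN^{-1/10}\sigma^2.$$
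This settles Cases (a) and (b).

*Step 4: the full weight.* Let $\epsilon=(J^2/N)^{1/4}$, which tends to zero. Let $\mathsf D$ stack the matrices $n^{-1/2}\Lambda^{-1/2}D_iR\Sigma^{1/2}$ over $i\in\mathcal I$, and define $\tilde{\mathsf D}$ in the same way from $\tilde D_i$.

The matrix $\mathsf D^\top\mathsf D$ is an average of independent positive semidefinite matrices with mean $I$ and dimension at most $dJ$. By (12), each has norm at most $CJ$. Hence $E\|\mathsf D^\top\mathsf D-I\|_F^2\le CJ^2/n$, where $\|\cdot\|_F$ is the Frobenius norm. By this bound, Lemma 1 and Markov's inequality, we may add to $\mathcal E$ the requirements
$$\|\mathsf D^\top\mathsf D-I\|\le\epsilon,\qquad \|\hat\Lambda-\Lambda\|\le\epsilon,\qquad J\sum_j\xi_j^2\le\epsilon^2,$$
at a cost in probability of at most $C\epsilon^2$.

On $\mathcal E$, (9) and (12) give $\|\tilde{\mathsf D}-\mathsf D\|\le C\epsilon$. By (C2), the matrix $\mathsf P=I_n\otimes(\Lambda^{1/2}\hat\Lambda^{-1}\Lambda^{1/2})$ satisfies $\|\mathsf P-I\|\le C\epsilon$. The stacked vectors $n^{-1/2}\Lambda^{1/2}\tilde\omega_i$ and $n^{-1/2}\Lambda^{1/2}\omega_i$ are, respectively,
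$$\mathsf P\tilde{\mathsf D}(\tilde{\mathsf D}^\top\mathsf P\tilde{\mathsf D})^{-1}\Sigma^{1/2}a\qquad\text{and}\qquad\mathsf D\Sigma^{1/2}a.$$
Also $\check\Sigma^{(1)}=\Sigma^{1/2}(\tilde{\mathsf D}^\top\mathsf P\tilde{\mathsf D})^{-1}\Sigma^{1/2}$. It follows that
$$\langle\|\tilde\omega_i-\omega_i\|_\Lambda^2\rangle\le C\epsilon^2\sigma^2,\qquad \sum_jQ_j^2\le C\sigma^2,\qquad |a^\top\check\Sigma^{(1)}a-\sigma^2|\le C\epsilon\sigma^2.$$
The right side of (13) is therefore at most $C(\epsilon^2+J/n)\sigma^2$. This settles Case (c). ∎

### A.3 Proofs of the Theorems

We use the matrix Cauchy–Schwarz inequality. Let $B_i$ be a square integrable matrix function of $\mathcal X_i$ with $E(B_i^\top\Lambda B_i)$ nonsingular. Then
$$E(D_i^\top B_i)\{E(B_i^\top\Lambda B_i)\}^{-1}E(B_i^\top D_i)\preceq K.\tag{19}$$
Indeed, the difference is a Schur complement in the second moment matrix of $(D_i^\top\Lambda^{-1}\varepsilon_i,\ B_i^\top\varepsilon_i)$.

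**Proof of Theorem 1.** Apply Proposition 1 with $a$ equal to each row of $R$, and sum. This gives
$$E\,1_{\mathcal E}\|R(\check\theta-\theta_{*0})\|^2\le C\operatorname{tr}(R\Sigma R^\top)/N.$$
Let $G=E(D_i^\top D_i)$, which is block diagonal with $G\succeq cI$. By (19) with $B_i=D_i$,
$$R\Sigma R^\top\preceq K^{-1}\preceq G^{-1}E(D_i^\top\Lambda D_i)G^{-1}.$$
The diagonal blocks of the last matrix are bounded, so its trace is at most $CJ$. ∎

**Proof of Theorem 2.** The variables $\phi_i=\omega_i^\top\varepsilon_i/\sigma$ are independent and identically distributed, with mean zero and variance one. In Cases (a) and (b), Lemma 2(ii) and (12) give $E\phi_i^4\le C$.

In Case (c), $E(\|\varepsilon_i\|^{2p}\mid\mathcal X_i)\le C_pJ^p$ for each integer $p\ge2$. By (12), $E\|\omega_i\|^{2p}\le C_pJ^{p-1}\sigma^{2p}$. Hence
$$N^{1-p}E\phi_i^{2p}\le C_pN^{\gamma(2p-1)-(p-1)},$$
which tends to zero for a large fixed $p$ because $\gamma<1/2$.

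Lyapunov's central limit theorem thus applies in every case, and Proposition 1 gives the two scalar statements. For the vector statement, take $a=\mathcal H_N^\top(\mathcal H_N\Sigma\mathcal H_N^\top)^{-1/2}u$ for a fixed unit vector $u$, and use the Cramér–Wold device. ∎

**Proof of Theorem 3.** At the true parameter, each component of a block's extended score has the form $D_{ij}^\top R_w\varepsilon_{ij}$, where $R_w$ is a working basis matrix. The population first-order conditions are nonrandom linear combinations of these components. Their stack is therefore $B_i^\top\varepsilon_i$ for a function $B_i$ of $\mathcal X_i$, and $\mathsf V=E(B_i^\top\Lambda B_i)$.

On differentiating in $\theta_*$, every term except the derivative of the mean is multiplied by a conditionally centered residual. Hence $\mathsf S=-E(B_i^\top D_i)R$. Now (19) gives $\mathsf S^\top\mathsf V^{-1}\mathsf S\preceq R^\top KR$, which is the first claim.

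In the example, the block scores $Z_{ij}^\top\varepsilon_{ij}$ have variance $m$ and sensitivity $-m$. They are uncorrelated because the signs are independent and centered. Thus $\Sigma_{\rm MH}=1/(mJ)$. The inverse of the autoregressive correlation matrix has two diagonal entries equal to $1/(1-\varrho^2)$ and $J-2$ equal to $(1+\varrho^2)/(1-\varrho^2)$. So
$$\Sigma^{-1}=\operatorname{tr}\Lambda^{-1}=m\,\frac{J(1+\varrho^2)-2\varrho^2}{1-\varrho^2},$$
and the ratio follows. ∎

**Proof of Theorem 4.** Put $u=1/\{6(N+1)\}$ and $x_l=1/6+lu$ for $l=0,\dots,N+1$. Let $\pi_0$ give mass $2^{-N}\binom{N+1}l$ to $x_l$ for even $l$, and let $\pi_1$ do the same for odd $l$. Both are probability measures on $[1/6,1/3]$. For smooth $F$, the mean value theorem for finite differences gives
$$\Big|\int F\,d\pi_0-\int F\,d\pi_1\Big|=2^{-N}u^{N+1}|F^{(N+1)}(x)|\tag{20}$$
for some $x$ in that interval.

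Draw the probabilities $h(\beta_j)$ independently from $\pi_0$, or independently from $\pi_1$. The likelihood of a block is a polynomial of degree $N$ in $h(\beta_j)$. By (20), the data have the same marginal law under both priors.

For $F=\operatorname{logit}$ and $x\in[1/6,1/3]$,
$$|F^{(N+1)}(x)|\ge N!\{x^{-N-1}-(1-x)^{-N-1}\}\ge N!\,3^{N+1}/2.$$
Also $N!\ge e^{-N}(N+1)^N$. The prior means $m_0$ and $m_1$ of $\beta_j$ therefore satisfy
$$|m_0-m_1|\ge\frac{N!}{\{4(N+1)\}^{N+1}}\ge\frac{(4e)^{-N}}{4(N+1)}\ge4\cdot11^{-N}$$
for large $N$, because $4e<11$.

Under prior $l\in\{0,1\}$, each $\beta_j$ has variance at most one. Chebyshev's inequality gives
$$P(|\bar\beta-m_l|\ge11^{-N})\le121^N/J\le(121e^{-5})^N\to0.$$
For any estimator, the two events $\{|\hat\beta-m_l|<2\cdot11^{-N}\}$ are disjoint. One of them has probability at most $1/2$ under the common law of the data. Under the corresponding prior,
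$$P(|\hat\beta-\bar\beta|\ge11^{-N})\ge\tfrac12-(121e^{-5})^N.$$
The supremum over the parameters is at least this average. ∎
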